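# SIGNED DISTANCES AND QUADRATIC PROGRAMS WITH $k\ge 3$ ELLIPSOIDS: THE EXPONENT IS $k$ UNDER SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two non-convex problems in $\mathbb R^n$. The first asks for the signed distance between two Minkowski sums formed from $k$ ellipsoids in total. The second minimizes a quadratic function subject to $k$ quadratic inequalities, at least one of which defines an ellipsoid. For fixed $k$, existing methods take time $n^{O(k)}$, and the eigenvalue approach that costs $O(n^6)$ for $k=2$ leads to about $n^{3k}$ operations. For every fixed $k\ge3$ and $\delta>0$, we give a randomized algorithm that solves instances of precision $L$ to accuracy $2^{-L}$ in $n^{k+\delta}L^{O(1)}$ bit operations. We then show that, under the randomized Strong Exponential Time Hypothesis (SETH), neither problem can be solved in time $n^{k-\delta}L^{O(1)}$. The algorithm partitions the Lagrange multipliers into cells on which the solutions of the Karush-Kuhn-Tucker (KKT) equations stay close to a smaller subspace. The lower bound uses a family of trust region problems with constant optimal value to encode $N^2$ candidate solutions in dimension close to $N$.

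**Key words.** ellipsoids, signed distance, Minkowski sum, quadratically constrained quadratic programming, KKT conditions, polynomial partitioning, fine-grained complexity

**AMS subject classifications.** 90C20, 90C26, 90C60, 68Q17

## 1. Introduction.

For $b\in\mathbb R^n$ and a positive definite matrix $A$, let $E(b,A)$ be the ellipsoid $\{b+A^{1/2}x:\|x\|\le1\}$. Given $k$ ellipsoids $E_j=E(b_j,A_j)$, form the Minkowski sums $\mathcal K=E_1+\dots+E_l$ and $\mathcal K'=E_{l+1}+\dots+E_k$. Their signed distance is

$$\operatorname{dist}(\mathcal K,\mathcal K')=\max_{\|w\|=1}\Big(d^\top w-\sum_{j=1}^k\sqrt{w^\top A_jw}\Big),\qquad d=\sum_{j\le l}b_j-\sum_{j>l}b_j. \tag{1.1}$$

If the two bodies overlap, this is minus the length of the shortest translation that separates them, and the problem is non-convex. Sums of ellipsoids describe reachable sets of linear systems [17], and also ellipsoidal bodies with uncertain positions.

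A closely related problem is

$$\begin{aligned}&\text{minimize}&&q_0(x)\\&\text{subject to}&&q_j(x)\le0,\quad j=1,\dots,k,\end{aligned} \tag{1.2}$$

where the $q_j$ are quadratic polynomials on $\mathbb R^n$. We assume that (1.2) is feasible and that $q_1$ is strictly convex. The other polynomials are arbitrary. This includes the trust region subproblem ($k=1$) and the Celis-Dennis-Tapia problem ($k=2$).

For $k=2$, Iwata, Nakatsukasa and Takeda [16] solve (1.1) in $O(n^6)$ operations by obtaining all KKT points from a two-parameter eigenvalue problem. They ask for a more efficient algorithm and suggest extending the approach to other problems. Sakaue, Nakatsukasa, Takeda and Iwata [21] treat (1.2) with $k=2$ at the same cost. With $k$ multipliers, the corresponding operator determinants have order $\Theta(n^k)$, and their eigenvalues cost $O(n^{3k})$ operations [1, 11].

Polynomial solvability for every fixed $k$ rests on the work of Barvinok [2] and of Grigoriev and Pasechnik [13] on systems of few quadratic equations. Bienstock [4] gives a polynomial-time algorithm for (1.2) in the approximate sense used below. The bound in [13] is $n^{O(k)}$, with an unspecified constant in the exponent.

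A natural target is $n^k$, since a generic instance of (1.2) has $\Theta(n^k)$ complex KKT points [18]. There are two difficulties. First, solving one linear system per KKT point is already too expensive. Second, counting points gives no lower bound, because an algorithm need not visit them. For example, three real quadrics can intersect in $\Theta(n^2)$ components [6], but a hardness proof also needs control of the objective values and of the length of the data. The goal of this paper is to show that $k$ is nevertheless the correct exponent.

We say that an instance has *precision* $L$, where $L\ge\log_2n$, if its entries are integer multiples of $2^{-L}$ of absolute value at most $2^L$, and the matrices required to be positive definite have eigenvalues at least $2^{-L}$. To *solve* (1.1) is to find a nonzero vector whose normalization is within $2^{-L}$ of optimal in objective value. To *solve* (1.2) is to find $x$ such that $q_j(x)\le2^{-L}$ for $j\ge1$ and $q_0(x)$ exceeds the optimal value by at most $2^{-L}$.

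**THEOREM 1.1.** *Fix $k\ge3$ and $\delta>0$. There is a randomized algorithm that solves (1.1) and (1.2) with probability at least $2/3$ in $n^{k+\delta}L^{O(1)}$ bit operations.*

No genericity assumption or constraint qualification is needed. The exponent of $L$ depends on $k$ and $\delta$.

The randomized form of SETH [15] states that for every $\delta>0$ there is a clause width for which satisfiability of CNF formulas in $\nu$ variables has no bounded-error algorithm with running time $O(2^{(1-\delta)\nu})$.

**THEOREM 1.2.** *Assume randomized SETH, and fix $k\ge3$ and $\delta>0$. Then no bounded-error algorithm solves (1.1) in time $n^{k-\delta}L^{O(1)}$. The same holds for (1.2), even if all $k$ constraints define ellipsoids.*

The algorithm follows the divide-and-conquer pattern of polynomial partitioning [14]. A matrix pencil offers no list of surfaces to distribute among the cells, so we distribute dimensions instead, using a rank count for a Macaulay-type matrix. The lower bound uses the split-and-list reduction of Williams [23]. It also packs about $r^2$ instances into one of $O(r)$ times their dimension, in the spirit of Dell and van Melkebeek [7].

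The paper is organized as follows. Section 2 constructs subspaces that approximate the solutions of the KKT equations. Section 3 uses them recursively to prove Theorem 1.1. In Section 4 we encode a finite set in an optimization problem on a sphere, and in Section 5 we prove Theorem 1.2.

## 2. Covering the Lagrange multipliers.

In Sections 2 and 3, implied constants may depend on $k$, and we may assume that $L$ exceeds a sufficiently large constant. An *$O(L)$-bit number* is a multiple of $2^{-O(L)}$ of magnitude $2^{O(L)}$. We use the standard fact that products, inverses of matrices with condition number $2^{O(b)}$, and symmetric eigendecompositions with backward error $2^{-b}$ can be computed to $b$ bits in $n^3(b+\log n)^{O(1)}$ bit operations [10].

Let $A_0,\dots,A_k$ be symmetric $n\times n$ matrices with $A_0\succeq2^{-O(L)}I$. Let $G$ have $n$ rows and $O(1)$ columns. All entries are $O(L)$-bit numbers. Define

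$$A(y)=\sum_{i=0}^ky_iA_i,\qquad X(y)=\{x:A(y)x\in\operatorname{Im}G\}.$$

The KKT points of both problems lie in such spaces. After scaling, a nonzero $y$ belongs to one of the $k+1$ cubes $\{y:y_i=1,\ \|y\|_\infty\le1\}$. We fix one cube $C$, identify it with $[-1,1]^k$, and measure distances in it by the maximum norm.

Let $\epsilon,\rho\in(0,1)$ be $O(L)$-bit numbers, and let $D$ be an integer with $2\le D\le2^L$. A subspace $V$ *captures* $y\in C$ if every $x\in X(y)$ is within $\epsilon\|x\|$ of $V$. We will capture nearly all of $C$ with about $D^k$ subspaces of dimension about $n/D$.

### 2.1. A dimension count.

The vectors $y^\alpha x$ with $|\alpha|=E$ have about $nE^k$ coordinates in total. For $x\in X(y)$, they satisfy many linear relations that do not depend on $y$.

**LEMMA 2.1.** *For $E\ge1$ there is a matrix $\Gamma_0$ with*

$$m_E=O(nE^{k-1}+E^k)$$

*columns such that, for all $y\in C$ and $x\in X(y)$, we have $(y^\alpha x)_{|\alpha|=E}=\Gamma_0\zeta$ for some $\zeta$ with $\|\zeta\|\le E^k2^{O(L)}\|x\|$.*

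*Proof.* The product of the nonzero eigenvalues of $G^\top G$ is a nonzero $O(L)$-bit number. Hence the nonzero singular values of $G$ are at least $2^{-O(L)}$, and $A(y)x=Ga$ with $\|a\|\le2^{O(L)}\|x\|$. It follows that

$$y_0x=A_0^{-1}\Big(Ga-\sum_{i\ge1}y_iA_ix\Big).$$

We apply this identity repeatedly to lower the exponent of $y_0$. Each $y^\alpha x$ becomes a fixed linear function of the vectors $y^\beta x$ with $|\beta|=E$, $\beta_0=0$, and the vectors $y^\gamma a$ with $|\gamma|=E-1$. Let $\zeta$ list these vectors. ∎

The same recursion computes $\Gamma_0$, whose entries have magnitude $2^{O(EL)}$. We next divide the dimension $m_E$ among regions of $C$ on which different polynomials dominate.

**LEMMA 2.2.** *Let $\chi_\sigma$ be finitely many polynomials on $C$ of degree at most $E$. There are subspaces $V_\sigma$ with $\sum_\sigma\dim V_\sigma\le3m_E$ such that $V_\sigma$ captures every $y$ satisfying*

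$$|\chi_\sigma(y)|\ge1,\qquad\sum_{\sigma'\ne\sigma}\chi_{\sigma'}(y)^2\le(\epsilon/4)^2\chi_\sigma(y)^2. \tag{2.1}$$

*They can be computed in time $n^3$ times a polynomial in $E$, $L$, and the total length of the $\chi_\sigma$.*

*Proof.* Homogenize the polynomials to degree $E$, using the coordinate that equals one on $C$. Lemma 2.1 gives a matrix $\Gamma$ with $m_E$ columns such that $(\chi_\sigma(y)x)_\sigma=\Gamma\zeta$, where $\|\zeta\|\le Z\|x\|$ and $Z=E^k2^{O(L)}$. Put

$$\Pi=\Gamma(\Gamma^\top\Gamma+\eta^2I)^{-1}\Gamma^\top,\qquad\eta=\epsilon/(4Z).$$

Then $0\preceq\Pi\preceq I$, $\operatorname{tr}\Pi\le m_E$, and $\|(I-\Pi)^{1/2}\Gamma\|\le\eta$. Denote the $n\times n$ diagonal blocks of $\Pi$ by $\Pi_\sigma$.

Suppose that (2.1) holds and that $x\in X(y)$ is a unit vector. The vector with $x$ in block $\sigma$ and zeros elsewhere is within $\epsilon/4$ of $\Gamma\zeta/\chi_\sigma(y)$. Therefore

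$$x^\top(I-\Pi_\sigma)x\le(\epsilon/4+\eta Z)^2=\epsilon^2/4.$$

Compute an eigendecomposition of a symmetric $\widetilde\Pi_\sigma$ within $\epsilon^2/8$ of $\Pi_\sigma$. Let $V_\sigma$ be spanned by its eigenvectors with eigenvalue at least $1/2$. If $x$ has distance $\Delta$ from $V_\sigma$, then

$$\Delta^2/2-\epsilon^2/8\le x^\top(I-\widetilde\Pi_\sigma)x\le3\epsilon^2/8,$$

so $\Delta\le\epsilon$. Finally, $\Pi_\sigma$ has at least $\dim V_\sigma$ eigenvalues above $1/3$, which gives $\dim V_\sigma\le3\operatorname{tr}\Pi_\sigma$. ∎

### 2.2. Partitioning a finite set.

Lemma 2.2 controls only the average dimension. To use it, we must spread the relevant multipliers over many regions.

We use Forster's transform [9] in the following algorithmic form [8, Theorem 1.5]. Given at least $N$ rational vectors in $\mathbb R^N$, every $N$ of which are independent, one can find in randomized polynomial time an invertible matrix $T$ such that the normalized vectors $a=Tv/\|Tv\|$ satisfy

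$$\operatorname{average}(aa^\top)\preceq(2/N)I. \tag{2.2}$$

Put $N=\binom{D+k}{k}$. A *cell* is a subset of $C$ defined by $O(L)$ polynomial inequalities of degree at most $2D$, together with a subspace of dimension at most $L^c(n/D+1)$ that captures all of its points. Here $c$ is a sufficiently large constant depending only on $k$.

**LEMMA 2.3.** *Let $Y\subset C$ be finite and nonempty, and given to accuracy $\rho/2$. One can construct at most $2N(1+\log_2|Y|)$ cells such that every point of $Y$ is within $\rho$ of a cell. The expected time is $n^3(|Y|DL)^{O(1)}$, and the inequalities have length $(|Y|DL)^{O(1)}$.*

*Proof.* Let $v(y)\in\mathbb R^N$ list the monomials on $C$ of degree at most $D$. Replace each point of $Y$ by $N$ random rational points of $C$ within distance $\rho$, and call the resulting set $Y'$. With polynomially many random bits, every $N$ of the vectors $v(y)$, $y\in Y'$, are independent with high probability. Indeed, each of the relevant determinants is a nonzero polynomial of degree at most $ND$, and there are at most $|Y'|^N$ of them.

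Let $s=\lceil\log_2N\rceil=O(L)$ and $\gamma=1/(10s)$. Find $T$ satisfying (2.2), and scale it so that $\|Tv(y)\|\ge100s$ on $Y'$. Draw independent standard Gaussian vectors $g_{ib}$ for $1\le i\le s$ and $b\in\{0,1\}$, and set $\ell_{ib}(y)=g_{ib}^\top Tv(y)$. For $\sigma\in\{0,1\}^s$, define

$$C_\sigma=\big\{y\in C:|\ell_{i\sigma_i}(y)|\ge\max\{1,(1+\gamma)|\ell_{i,1-\sigma_i}(y)|\}\text{ for all }i\big\},\qquad\chi_\sigma=\prod_{i=1}^s\ell_{i\sigma_i}^{\,q}.$$

Choose $q=O(L^2)$ with $2^s(1+\gamma)^{-2q}\le(\epsilon/4)^2$. Then (2.1) holds on $C_\sigma$, and Lemma 2.2 applies with $E=sqD=O(L^3D)$.

Call $\sigma$ *heavy* if $\dim V_\sigma>192s^2m_E/N$. There are at most $N/(64s^2)$ heavy indices. Since $N\ge D^k/k!$, every other $C_\sigma$ is a cell.

For fixed $y\in Y'$, the direction of $(\ell_{i0}(y),\ell_{i1}(y))$ is uniform. Thus $y$ lies in no $C_\sigma$ with probability at most $s(2\gamma/\pi+1/(100s))<0.1$.

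Define the *pattern* of $y$ by recording, for each $i$, which of $|\ell_{i0}(y)|$ and $|\ell_{i1}(y)|$ is larger. Consider two points whose normalized vectors satisfy $\varrho=|a^\top a'|\le1/s$. For one index $i$, the joint law of their two Gaussian pairs has relative entropy $-\log(1-\varrho^2)\le2\varrho^2$ with respect to the product law. By Pinsker's inequality, the $i$th bits agree with probability at most $1/2+\varrho$. The patterns therefore agree with probability at most $(1/2+1/s)^s\le e^2/N$.

By (2.2), the fraction of ordered pairs with $\varrho>1/s$ is at most $2s^2/N$. If $p_\sigma$ is the fraction of $Y'$ with pattern $\sigma$, we obtain

$$\mathbb E\sum_\sigma p_\sigma^2\le4s^2/N.$$

By the Cauchy-Schwarz inequality, the expected fraction of points with a heavy pattern is at most $1/4$. Rounding the Gaussians to polynomially many bits leaves all patterns and memberships on $Y'$ unchanged with probability at least $0.99$. Hence the expected fraction of $Y'$ lying in cells is at least $0.6$.

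With probability bounded away from zero, at least half of $Y'$ lies in cells. We test this and repeat the trial if necessary. A successful trial produces at most $2N$ cells and deals with at least half of $Y$. We then continue with the remaining points. ∎

### 2.3. From finite sets to the cube.

A grid of spacing $\rho$ is too large for Lemma 2.3. We select the points adaptively, by nested bisection.

**PROPOSITION 2.4.** *In expected time $n^3(DL)^{O(1)}$, one can compute at most $D^kL^c$ subspaces of dimension at most $L^c(n/D+1)$ such that every point of $C$ is within $2\rho$ of a point captured by one of them.*

*Proof.* Let $\Omega$ be the set of points of $C$ at distance more than $\rho$ from all cells constructed so far. Let $\pi_j$ denote the projection onto the first $j$ coordinates, and put $h=L^2$. We run Sweep$(k,C)$.

---

**Algorithm 2.1** Sweep$(j,Z)$, for a semialgebraic $Z\subset C$ on which $\pi_j$ has finite fibers.

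1. If $j=0$, apply Lemma 2.3 to $Z$, unless it is empty, and return.
2. Otherwise, repeat Steps 3 and 4 a total of $h$ times.
3. Let $P=\pi_j(Z\cap\Omega)$. Form the set $P'$ of all $(y',t)$ such that $t$ is the midpoint of a connected component of the fiber $\{t':(y',t')\in P\}$.
4. Call Sweep$(j-1,Z\cap\pi_j^{-1}(P'))$.

---

The recursion has depth $k$. Every set that occurs is therefore defined from the cells by a first-order formula with a bounded number of variables. Cylindrical algebraic decomposition [3] performs these steps in polynomial time. It also shows that, when there are $J$ cells, the sizes of the finite sets and the numbers of components of the fibers are at most $Q=((J+1)DL)^{O(1)}$. This bound does not depend on the lengths of the coefficients.

Lemma 2.3 is called at most $h^k$ times. Induction over the calls gives $J\le2Nh^kL^2$, because this inequality implies $1+\log_2Q=O(L)\le L^2$. The bounds on the time and on the number of subspaces follow.

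We claim that after Sweep$(j,Z)$, the set $\pi_j(Z\cap\Omega)$ has $j$-dimensional volume at most $\eta_j$, where

$$\eta_0=0,\qquad\eta_j=2h\eta_{j-1}+2^jQ2^{-h}.$$

For $j=0$, the set is empty. For $j\ge1$, each round removes all midpoints from the fiber of $P$ over $y'$, except for a set of $y'$ of volume at most $\eta_{j-1}$. Outside the union of the $h$ exceptional sets, the final fiber consists of at most $Q$ intervals of length at most $2^{1-h}$. Integrating proves the claim.

At the end, $\Omega$ has volume at most $k(2h)^kQ2^{-h}<\rho^k$. It contains no cube of side $\rho$, so every point of $C$ is within $2\rho$ of a cell. ∎

## 3. Dimension reduction.

Both (1.1) and (1.2) depend on the unknown only through a map

$$F(x)=(x^\top A_0x,\dots,x^\top A_kx,Bx), \tag{3.1}$$

where $A_0$ is positive definite and $B$ has $k+1$ rows. For (1.1), take $A_0=I$ and let $d^\top$ be the only nonzero row of $B$. For (1.2), take the quadratic and linear parts of the $q_j$, listing $q_1$ first.

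Proposition 2.4 captures a multiplier close to the one we need. We must make sure that moving the multiplier slightly does not move the solution much.

### 3.1. Perturbing the matrices.

Suppose that $\|A_i\|\le2$. Let $\widetilde A_i=A_i+\Delta_i$, where the $\Delta_i$ are diagonal with independent entries uniform on $\{t,2t,\dots,\beta\}$ and $\beta\le1$. The next lemma is an estimate of Minami type (see [12]), for which we give a direct proof.

**LEMMA 3.1.** *With probability $1-O(t(n^2/\beta)^{k+1})$, no matrix $\widetilde A(y)$ with $\|y\|_\infty=1$ has more than $k$ eigenvalues in $[-t,t]$.*

*Proof.* Cover the set $\|y\|_\infty=1$ by a grid of $O(t^{-k})$ points with spacing $t$. If the assertion fails, then at some grid point the matrix $S=\widetilde A(y)$ has $k+1$ eigenvalues in $[-t',t']$, where $t'=O(t)$.

Let $U$ be an orthonormal basis of the corresponding eigenspace. Choose a set $\mathcal I$ of $k+1$ rows maximizing $|\det U_{\mathcal I}|$, and put $W=UU_{\mathcal I}^{-1}$. By Cramer's rule, the entries of $W$ have absolute value at most one. Its columns $w_j$, $j\in\mathcal I$, thus satisfy

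$$W_{\mathcal I}=I,\qquad\|w_j\|\le\sqrt n,\qquad\|Sw_j\|\le t'\sqrt n. \tag{3.2}$$

Suppose that $(S,W)$ and $(S',W')$ both satisfy (3.2), and that $S$ and $S'$ differ only in the diagonal entries indexed by $\mathcal I$. Then

$$|S_{jj}-S'_{jj}|=|w_j'^\top(S-S')w_j|\le2nt'\qquad(j\in\mathcal I).$$

Fix the grid point and $\mathcal I$, and choose $i$ with $|y_i|=1$. Condition on everything except the entries of $\Delta_i$ indexed by $\mathcal I$. The last inequality shows that a matrix $W$ satisfying (3.2) exists with probability $O((nt/\beta)^{k+1})$. A union bound over the grid and over $\mathcal I$ completes the proof. ∎

### 3.2. One reduction step.

**PROPOSITION 3.2.** *Let $F$ have $O(L)$-bit data, with $n>k+1$, $\|A_i\|\le2$, $\|B\|\le2$, and $A_0\succeq\alpha I$. Let $\alpha,\epsilon_0\in(0,1)$ be at least $2^{-O(L)}$. In expected time $n^3(DL)^{O(1)}$, one can compute at most $(k+1)D^kL^c$ subspaces of dimension at most $L^c(n/D+1)$ with the following property. For each fixed $x$ with $x^\top A_0x\le2$, with probability at least $1-2^{-L}$, one of the subspaces contains a point $\hat x$ with $\|F(\hat x)-F(x)\|\le\epsilon_0$.*

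*Proof.* We choose $\beta,t,\rho,\epsilon$, in this order, as sufficiently small powers of two of size $2^{-O(L)}$. Perturb the matrices as above, and let $\widetilde F$ be the resulting map. Let $W$ be an $n\times k$ Gaussian matrix rounded to $O(L)$ bits, and put

$$G=[B^\top,e_1,\dots,e_{k+2},W].$$

Apply Proposition 2.4 to the $\widetilde A_i$ and $G$ on each of the $k+1$ cubes.

The fiber $\{x':\widetilde F(x')=\widetilde F(x)\}$ is compact. For small $\beta$, its points satisfy $\|x'\|^2\le3/\alpha$ and $\|F(x')-F(x)\|=O(\beta/\alpha)\le\epsilon_0/2$. Some $e_i$ with $i\le k+2$ is outside the row space of $B$. Let $x'$ maximize $e_i^\top x'$ on the fiber.

By the Lagrange multiplier rule, $e_i$, a basis of the row space of $B$, and the vectors $\widetilde A_jx'$ are together linearly dependent. The dependence must involve some $\widetilde A_jx'$. Hence $\widetilde A(y^*)x'\in\operatorname{Im}G$ for a point $y^*$ of one of the cubes. Both $x'$ and $y^*$ can be chosen independently of $W$.

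Let $\mathcal E$ be spanned by the eigenvectors of $\widetilde A(y^*)$ with eigenvalues in $[-t,t]$. By Lemma 3.1 and the small-ball estimate for a Gaussian matrix of bounded size, with probability at least $1-2^{-L}$ we have

$$\dim\mathcal E\le k,\qquad\|W\|\le2^{2L},\qquad\|W^\top e\|\ge2^{-2L}\|e\|\quad(e\in\mathcal E).$$

A unit vector $e$ orthogonal to $\operatorname{Im}G$ then has a component of norm at least $2^{-5L}$ in $\mathcal E^\perp$. Consequently, $\|\widetilde A(y^*)e\|\ge\tau:=2^{-5L}t$.

Let $y$ be a captured point within $2\rho$ of $y^*$, and let $P$ be the orthogonal projector onto $(\operatorname{Im}G)^\perp$. We have $\|\widetilde A(y)-\widetilde A(y^*)\|\le6k\rho\le\tau/2$. Thus $P\widetilde A(y)$ maps onto $\operatorname{Im}P$, and its nonzero singular values are at least $\tau/2$. Since $\|P\widetilde A(y)x'\|\le6k\rho\|x'\|$, the point $x'$ is within $12k\rho\|x'\|/\tau$ of the kernel, which is $X(y)$.

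It follows that $x'$ is within $O(\rho/\tau+\epsilon)\|x'\|$ of one of our subspaces. For small $\rho$ and $\epsilon$, moving to that subspace changes $F$ by at most $\epsilon_0/2$. ∎

### 3.3. Outline of the algorithm.

An optimal point has norm $2^{O(L)}$. After rescaling by factors $2^{O(L)}$, we may assume that it has norm at most one, that $\|A_i\|,\|B\|\le1$, and that $A_0\succeq2\alpha I$ with $\alpha=2^{-O(L)}$. We take $D=L^{c'}$, with a constant $c'$ chosen below.

---

**Algorithm 3.1** Solve (1.1) or (1.2).

1. If the dimension is at most $D$, solve the problem by bisection on the objective value, using [13].
2. Otherwise, compute the subspaces of Proposition 3.2.
3. For an orthonormal basis $U$ of each subspace, round $U^\top A_iU$ and $BU$ to $O(L)$ bits and call the algorithm on these data.
4. Take the best solution $z$ found, if any, and return $Uz$ for the corresponding $U$.

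---

Step 1 uses the theorem of Grigoriev and Pasechnik [13]: for a fixed number of quadratic equations with rational coefficients, one can decide real solvability, and find a real algebraic solution, in time polynomial in the number of variables and the length of the data. Inequalities become equations by adding squared slack variables.

For (1.2), we relax the constraints in Step 1 by $2^{-L-1}$, measured in the original scale. For (1.1), we add variables $s_j\ge0$ with $s_j^2=w^\top A_jw$, and relax $w^\top A_0w=1$ by a sufficiently small $2^{-O(L)}$. Step 1 then costs $L^{O(1)}$.

### 3.4. Complexity analysis.

*Proof of Theorem 1.1.* Put $r=D/(2L^c)$. A call of dimension $m>D$ creates calls of dimension at most $m/r$. Their number is at most

$$(k+1)D^kL^c=(k+1)2^kL^{c(k+1)}r^k\le r^{k+\delta}$$

when $c'$ is large enough. The depth is at most $\log_rn\le L$. Since $k\ge3$, the expected cost at depth $j$ is at most

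$$r^{j(k+\delta)}(n/r^j)^3L^{O(1)}\le n^{k+\delta}L^{O(1)}.$$

Restriction to a subspace preserves the norm bounds and the lower bound on $A_0$. The margins in Section 3.3 absorb the rounding errors.

Now follow an optimal point down the recursion, applying Proposition 3.2 once at each level. With probability at least $1-L2^{-L}$, some terminal call contains a point whose image under $F$ is within $O(L\epsilon_0)$ of the image of the optimal point. For sufficiently small $\epsilon_0=2^{-O(L)}$, this point is feasible in Step 1, and its objective value is within $2^{-L-2}$ of optimal.

All points feasible in Step 1 have norm $2^{O(L)}$. Lifting the best one, and normalizing it in the case of (1.1), therefore changes the objective and constraints by at most $2^{-L-2}$. The result solves the problem. Stopping after ten times the bound on the expected cost gives the stated probability and running time. ∎

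## 4. Encoding a finite set.

The hard instances will have $k-1$ real parameters. In dimension about $N$, it is not difficult to let each parameter select one of $N$ alternatives. This gives only $N^{k-1}$ candidates. In this section we obtain the missing factor by making one parameter select among $N^2$ alternatives.

### 4.1. Normal forms and circuits.

A *program* $\mathcal P$ consists of a compact domain, a continuous objective $f$, and a continuous *output* $o$ with values in $\mathbb R^M$. For a 1-Lipschitz function $\psi$ on $\mathbb R^M$, let

$$\operatorname{val}_\psi(\mathcal P)=\min(f+\psi\circ o).$$

We write $\mathcal P\approx_\tau\mathcal P'$ if the two values differ by at most $\tau$ for every such $\psi$. A compact set $T\subset\mathbb R^M$ is regarded as the program with objective zero and the identity as output. The value of a disjoint union of programs is the minimum of their values. Throughout, $0<\tau\le1$ and $H\ge2$.

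A *normal form* of order $p$ has the unit sphere as its domain, the output $Rw$, and the objective

$$Q(w)=w^\top C_0w+2b^\top w-\sum_{i=1}^p(w^\top C_iw)^2, \tag{4.1}$$

where the $C_i$ are symmetric. It has *height* $H$ if the norms of $R$, $b$, and all $C_i$ are at most $H$.

A *circuit* of order $p$ has as its variables a unit vector $x$ and parameters $u\in[0,1]^p$. These determine a sequence of *gates*

$$t_j=u_{i(j)}\,\ell_j(x,t_1,\dots,t_{j-1}),$$

where the $\ell_j$ are linear forms. The objective is a quadratic polynomial in $(x,t)$, and the output is linear in $(x,t)$. The *size* is the number of coordinates of $(x,t)$.

In matrix notation, $t=\Delta(u)(\Lambda_1x+\Lambda_2t)$ with $\Delta(u)$ diagonal. The circuit has *height* $H$ if $H$ bounds the norms of $\Lambda_1$ and $\Lambda_2$, of the coefficient arrays of the objective and output, and of $(I-\Delta(u)\Lambda_2)^{-1}$ for all $u$.

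**LEMMA 4.1.** *For a circuit $\mathcal P$ of order $p$, size $n$, and height $H$, one can construct a normal form $\mathcal Q\approx_\tau\mathcal P$ of order $p$, dimension at most $2(p+1)n$, and height $(H/\tau)^{O(1)}$. The exponent depends only on $p$.*

*Proof.* Treat the $t_j$ as independent variables, and introduce a second variable $t'_j$ for each gate. For $\theta\in\mathbb R^p$, let $u_i=\cos^2\theta_i$, and write $c_j,s_j$ for the cosine and sine of $\theta_{i(j)}$. Define

$$\begin{aligned}h&=\sum_j\big[(c_j(t_j-\ell_j)+s_jt'_j)^2+(c_jt'_j-s_jt_j)^2\big]\\&=\sum_j\big[(t_j-c_j^2\ell_j)^2+(t'_j-c_js_j\ell_j)^2\big].\end{aligned} \tag{4.2}$$

We use the coordinates $w=(x,\epsilon t,\epsilon t')$ with $\epsilon\le1$. By the first line of (4.2), there are constant matrices $U_i,W_i$ with

$$h(\theta,w)=\sum_{i=1}^p\|(\cos\theta_i\,U_i+\sin\theta_i\,W_i)w\|^2.$$

By the second line, the subspace $V_\theta=\{w:h(\theta,w)=0\}$ is a graph over $x$, on which $t$ takes its circuit value. The height bounds show that every $w$ is within $3H^2\sqrt h$ of $V_\theta$. A unit vector is therefore within $6H^2\sqrt h$ of a unit vector of $V_\theta$.

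Let $f(w)$ and $o(w)$ be the objective and output of the circuit in these coordinates, and put $f_\psi=f+\psi\circ o$. If $w\in V_\theta$ and $\|x\|=1$, then $1\le\|w\|^2\le1+5\epsilon^2H^6$. Normalizing $w$ changes $f_\psi$ by $O(\epsilon^2H^{11})$. Changing the $u_i$ by at most $\epsilon$ changes the circuit value by $O(\epsilon H^7)$. Choose $\epsilon=(\tau/H)^{O(1)}$ so that both errors are at most $\tau/4$.

Let $\lambda$ be a Lipschitz bound for $f_\psi$ on the unit ball, and take $K\ge36\lambda^2H^4/\tau$. Then $Kh-6\lambda H^2\sqrt h\ge-\tau/4$, and hence

$$f_\psi(w)+Kh(\theta,w)\ge\operatorname{val}_\psi(\mathcal P)-\tau/2\qquad(\|w\|=1). \tag{4.3}$$

Next, add vectors $e_1,\dots,e_p$ of the same dimension as $w$, and impose $\|w\|^2+\|e\|^2=1$. Choose $\beta\ge1$ with $S_i=\beta^2I-KW_i^\top W_i\succeq I$. For $v\in\mathbb R^p$ and small $\eta>0$, put

$$\Psi=f(w)+K\sum_i\|(U_i+v_iW_i)w\|^2+\sum_i\Big(\frac{e_i}\eta-v_iw\Big)^\top S_i\Big(\frac{e_i}\eta-v_iw\Big)+\beta^2\|v\|^2\|e\|^2.$$

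On the sphere, the part of $\Psi$ that is quadratic in $v$ equals $\beta^2\|v\|^2$. The coefficient of each $v_i$ is a quadratic form in $(w,e)$. Thus $\min_v\Psi$ has the form (4.1), after absorbing the constant term into $C_0$. With the output $o(w)$, this defines $\mathcal Q$.

To bound its value from below, take $\theta_i=\arctan v_i$. The second term of $\Psi$ is at least $Kh(\theta,w)$. According as $|v_i|$ is smaller or larger than $\|e_i\|/(2\eta)$, either $\|e_i/\eta-v_iw\|^2$ or $v_i^2\|e_i\|^2$ is at least $\|e_i\|^4/(4\eta^2)$. The last two terms therefore sum to at least $\|e\|^4/(4p\eta^2)$.

The vector $w$ is within $\|e\|^2$ of the unit sphere. If $\lambda'$ is a Lipschitz bound for the left side of (4.3) on the unit ball, we obtain

$$\Psi+\psi(o(w))\ge\operatorname{val}_\psi(\mathcal P)-\tau/2-p\eta^2\lambda'^2.$$

For the opposite bound, take an optimal point of the circuit and raise its parameters to at least $\epsilon$. Choose angles with $\cos^2\theta_i=u_i$, so that $v_i=\tan\theta_i$ satisfies $v_i^2\le1/\epsilon$. Let $\hat w$ be the corresponding unit vector in $V_\theta$, and normalize $(\hat w,\eta v_1\hat w,\dots,\eta v_p\hat w)$. At this point the two middle terms of $\Psi$ vanish, and

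$$\Psi+\psi(o(w))\le\operatorname{val}_\psi(\mathcal P)+\tau/2+\eta^2(\lambda p/\epsilon+\beta^2p^2/\epsilon^2).$$

A choice $\eta=(\tau/H)^{O(1)}$ completes the proof. ∎

### 4.2. Trust region problems with constant optimal value.

Fix $r\ge2$, and let $J=\operatorname{diag}(1,\dots,r)$. Denote the all-ones vector by $\mathbf1$. For $u\in[0,1]$, put $\nu=1+u$. On the sphere $\|x\|^2+\|Z\|_F^2=1$, where $x\in\mathbb R^r$ and $Z\in\mathbb R^{r\times m}$, consider

$$g(u,x,Z)=\|Jx-\nu\mathbf1\|^2+\|JZ\|_F^2-\nu^2\|Z^\top\mathbf1\|^2.$$

The secular equation

$$\nu^2\sum_{i=1}^r\frac1{i^2-\mu}=1 \tag{4.4}$$

has a unique negative root $\mu=\mu(u)$. This root is analytic, and $\mu'(u)<0$. Define

$$v(u)=\nu(J^2-\mu I)^{-1}\mathbf1,\qquad z(u)=\sqrt{-\mu}\,v(u).$$

**LEMMA 4.2.** *For every $u$, the minimum of $g$ on the sphere is zero, and the set of minimizers is*

$$\mathcal Z_u=\{(Jv(u),\,z(u)\xi^\top):\xi\in\mathbb R^m,\ \|\xi\|=1\}.$$

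*Every point of the sphere is within $O_r(\sqrt g)$ of $\mathcal Z_u$, uniformly in $u$ and $m$.*

*Proof.* Subtract $\mu(\|x\|^2+\|Z\|_F^2-1)=0$ from $g$, and complete the square in $x$. The constant term is $r\nu^2+\mu-\nu^2\sum_ii^2/(i^2-\mu)$, which vanishes by (4.4). Hence

$$g=(x-Jv)^\top(J^2-\mu I)(x-Jv)+\operatorname{tr}Z^\top(J^2-\mu I-\nu^2\mathbf1\mathbf1^\top)Z.$$

The matrix in the second term annihilates $v$, because $\nu\mathbf1^\top v=1$. Its other eigenvalues are at least one by interlacing. Writing $Z=z\xi^\top+Z_\perp$ with $z^\top Z_\perp=0$, we get

$$g\ge\|x-Jv\|^2+\|Z_\perp\|_F^2.$$

Moreover, $\|Jv\|^2+\|z\|^2=v^\top(J^2-\mu I)v=1$. Thus $\mathcal Z_u$ lies on the sphere, and $g$ vanishes on it. At any point of the sphere,

$$\|z\|^2\,\big|\|\xi\|^2-1\big|\le2\|x-Jv\|+\|Z_\perp\|_F\le3\sqrt g.$$

The distance bound follows, since $\|z(u)\|$ is bounded away from zero on $[0,1]$. ∎

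Each minimizer contains an arbitrary unit vector $\xi$, and the parameter $u$ can move at no cost. We now show that $r^2$ independent functions can be read from $z(u)$ using only $O(r)$ multiplications by $u$. The saving is analogous to that in the polynomial evaluation scheme of Paterson and Stockmeyer [19].

**LEMMA 4.3.** *There is a positive analytic function $\omega$ on $[0,1]$ with the following property. For every polynomial $\phi$ of degree less than $r^2$, there is a polynomial vector $\pi(u)\in\mathbb R^r$ of degree at most $2r-2$ such that*

$$\pi(u)^\top z(u)=\omega(u)\,\phi(\mu(u)).$$

*Proof.* Let $P(\mu)=\prod_i(i^2-\mu)$, $P_i=P/(i^2-\mu)$, and $S=\sum_iP_i=-P'$. Equation (4.4) says that $\nu^2=P/S$. With $\omega=\nu\sqrt{-\mu}/(PS^{r-1})$, we have

$$\nu^{2j}z_i=\omega\,P_iP^jS^{r-1-j}\qquad(1\le i\le r,\ 0\le j<r).$$

The $r^2$ polynomials in $\mu$ on the right have degree less than $r^2$, so it suffices to prove that they are independent. The $P_i$ form a basis of the polynomials of degree less than $r$. Suppose that $\sum_jR_jP^jS^{r-1-j}=0$ with $\deg R_j<r$. Since $P$ and $S$ are coprime, $P$ divides $R_0$, and so $R_0=0$. Dividing by $P$ and repeating gives $R_j=0$ for all $j$. ∎

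### 4.3. Merging $r^2-1$ problems.

**LEMMA 4.4.** *Let $\mathcal Q_a$, $1\le a<r^2$, be normal forms of order one, dimension $m\ge M$, and height $H$. One can construct a circuit $\mathcal P\approx_\tau\bigcup_a\mathcal Q_a$ of order one, size at most $16rm$, and height $O_r((H/\tau)^{c_1})$. The exponent $c_1$ is absolute.*

*Proof.* Put $u_a=a/r^2$. Lemma 4.3 and Lagrange interpolation give polynomial vectors $\pi_a$ such that the functions $\phi_a=\pi_a^\top z$ satisfy $\phi_a(u_{a'})=\delta_{aa'}$. It also gives $\pi_0$ with

$$\Phi(u):=\pi_0(u)^\top z(u)=\omega(u)\prod_a(\mu(u)-\mu(u_a)).$$

The zeros of $\Phi$ are exactly the $u_a$, and they are simple. Hence $|\Phi(u)|\ge\gamma\min_a|u-u_a|$, where $\gamma>0$ depends only on $r$.

The unit vector of the circuit is $(x,Z)$. For a family of matrices $X_a$ with $m$ columns, write

$$[X]=\sum_aX_aZ^\top\pi_a(u),\qquad\widetilde X(u)=\sum_a\phi_a(u)X_a.$$

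We apply this notation to the identity matrix and to the data $C_0,C_1,b^\top,R$ of the $\mathcal Q_a$. Put $\sigma=Z^\top\pi_0(u)$. The output is $[R]$, and the objective is $Kg+f$, where

$$f=[I]^\top[C_0]+2[b^\top]+2\rho^{-1}\sigma^\top[C_1]+\rho^{-2}\|\sigma\|^2.$$

The bracketed vectors and $\sigma$ have at most $6m$ coordinates in total. Horner's rule computes each coordinate with at most $2r$ gates. Another $r+rm$ gates compute $ux$ and $uZ$. They suffice for $g$, since $\nu^2=\|\nu x\|^2+\|\nu Z\|_F^2$ on the sphere. The size is therefore at most $16rm$. The gates form separate chains of length at most $2r$, so $\|(I-\Delta(u)\Lambda_2)^{-1}\|\le2r$.

First restrict $(x,Z)$ to $\mathcal Z_u$. There $[X]=\widetilde X(u)\xi$ and $\sigma=\Phi(u)\xi$, and thus

$$f=\Big\{\xi^\top\widetilde I\,\widetilde C_0\xi+2\widetilde b^\top\xi-(\xi^\top\widetilde C_1\xi)^2\Big\}+\Big(\frac{\Phi(u)}\rho+\xi^\top\widetilde C_1\xi\Big)^2. \tag{4.5}$$

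Let $u_a$ be the node nearest to $u$, and put $s=|u-u_a|$. The expression in braces, plus $\psi(\widetilde R\xi)$, differs from $Q_a(\xi)+\psi(R_a\xi)$ by $O_r(H^2s)$. The final square is at least $\max\{0,\gamma s/\rho-O_r(H)\}^2$. Minimizing over $s\ge0$ shows that the restricted value is at least

$$\min_a\operatorname{val}_\psi(\mathcal Q_a)-O_r(\rho H^3+\rho^2H^4).$$

Conversely, fix an optimal pair $(a,\xi)$. Since $\Phi$ changes sign at $u_a$, the square in (4.5) vanishes at some $u$ within $O_r(\rho H)$ of $u_a$, provided that $\rho H$ is small. At this $u$, the error is $O_r(\rho H^3)$. Taking $\rho$ to be a small multiple of $\tau/H^3$, depending on $r$, makes both errors at most $\tau/2$.

Finally, $f+\psi([R])$ has a Lipschitz bound $\lambda=O_r((H/\rho)^2)$ in $(x,Z)$. By Lemma 4.2, removing the restriction to $\mathcal Z_u$ lowers the value by $O_r(\lambda^2/K)$. A choice $K=O_r(\lambda^2/\tau)$ makes this at most $\tau/2$. ∎

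Because the exponents in Lemmas 4.1 and 4.4 do not depend on $r$, we can iterate them while keeping the numbers short.

**PROPOSITION 4.5.** *Fix $\delta>0$. For every nonempty $T\subset[0,1]^M$ with $|T|\le N^2$, where $N\ge2$, one can construct a circuit $\mathcal P\approx_\tau T$ of order one and size $O(N^{1+\delta}M)$, whose height satisfies*

$$\log H=O(N^\delta\log(MN/\tau)).$$

*Proof.* Let $\lambda=\lceil\log N^2/\log(r^2-1)\rceil$ and $\tau_0=\tau/(2\lambda+1)$. Repeat points so that $T$ is a list of length $(r^2-1)^\lambda$.

A single point $t$ is represented within $\tau_0$ by the normal form in $\mathbb R^M$ with objective $(M/\tau_0)\|w-e_1\|^2$ and output $(e_1^\top w)t$. Merge these forms in groups of $r^2-1$ by Lemma 4.4, convert the circuits by Lemma 4.1, and repeat. Use tolerance $\tau_0$ at each stage. After $\lambda$ merges, we have a circuit within $\tau$ of $T$.

Each level multiplies the dimension by at most $64r$. It replaces $\log H$ by at most $c_2\log(H/\tau_0)+O_r(1)$, where $c_2\ge2$ is absolute. The final size is at most $(64r)^\lambda M$, and $\log H=O_r(c_2^\lambda\log(M/\tau_0))$. It remains to choose the constant $r$ so large that

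$$64r\le(r^2-1)^{(1+\delta)/2},\qquad c_2\le(r^2-1)^{\delta/2}.$$

∎

## 5. The lower bound.

### 5.1. From normal forms to ellipsoids.

**LEMMA 5.1.** *Let $Q$ be the objective of a normal form of order $k-1$, dimension $n$, and height $H$. Its minimum can be determined within $\tau$ by solving one instance of (1.1), or one instance of (1.2) with $k$ ellipsoidal constraints. Either instance has dimension less than $n+k$ and precision $O(\log(nH/\tau))$.*

*Proof.* Fix a $k\times(k-1)$ matrix $U$ with orthonormal columns orthogonal to $\mathbf1$. Write $c(w)=(w^\top C_iw)_{i=1}^{k-1}$.

For (1.1), take

$$A_j=I+\sqrt8\,\epsilon\sum_{i=1}^{k-1}U_{ji}C_i+\frac{2\epsilon^2}kC_0,\qquad d=-2\epsilon^2b.$$

The entries of $Uc(w)$ sum to zero, and $\|Uc(w)\|=\|c(w)\|$. Expanding the square roots gives, uniformly on the sphere,

$$d^\top w-\sum_j\sqrt{w^\top A_jw}=-k-\epsilon^2Q(w)+O(\epsilon^3H^3).$$

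Take $\epsilon$ to be a small multiple of $\tau/H^3$. Then $A_j\succeq I/2$, and the stated precision suffices for both the data and the solution.

For (1.2), use variables $(w,s)\in\mathbb R^n\times\mathbb R^{k-1}$. Put $\epsilon=1/(2kH)$ and $\Delta=1-\|w\|^2-\eta\|s\|^2$, and define

$$q_0=w^\top C_0w+2b^\top w-\|s\|^2+K\Delta,\qquad q_j=-\Delta+\epsilon\big(U(c(w)-s)\big)_j.$$

For $j\ge1$, the polynomial $q_j$ is strictly convex and equals $-1$ at the origin. Each constraint therefore defines an ellipsoid.

A vector in $\mathbb R^k$ whose entries sum to zero has an entry at least $1/k$ times its norm. Feasibility thus implies

$$\Delta\ge\epsilon\|c(w)-s\|/k\ge0.$$

It follows that $\|w\|\le1$ and $\|s\|=O(H)$, and that $w$ is within $\Delta+O(\eta H^2)$ of the unit sphere. Since $Q$ is $O(H^2)$-Lipschitz on the unit ball,

$$q_0\ge\min Q-O(H^2)(\Delta+\eta H^2)+K\Delta.$$

With $K$ a large multiple of $H^2$, this is at least $\min Q-O(\eta H^4)$.

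Conversely, shrink a minimizer of $Q$, keeping $s=c(w)$, until $\Delta=0$. The resulting point is feasible and has value at most $\min Q+O(\eta H^4)$. Take $\eta$ to be a small multiple of $\tau/H^4$.

By convexity, a point violating the constraints by at most $\theta$ becomes feasible when divided by $1+\theta$. Likewise, multiplying a feasible point by $1-\theta$ gives slack $\theta$. For $\theta\le1$, these operations change $q_0$ by $O(\theta H^4)$. Hence rounding the data and allowing approximate feasibility are harmless at the stated precision. ∎

### 5.2. Reduction from satisfiability.

We use the Hermite-Fejér polynomials for the $N$ Chebyshev nodes, transferred to $[0,1]$ (see [20]). These polynomials $h_1,\dots,h_N$ have degree less than $2N$, are nonnegative on $[0,1]$, and sum to one. Each $h_a$ equals one at its own node.

*Proof of Theorem 1.2.* Suppose that one of the two problems can be solved in time $O(n^{k-\delta_0}L^{c_0})$ with $\delta_0>0$. Let $\delta>0$ be sufficiently small in terms of $k,\delta_0,c_0$.

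Consider a CNF formula of fixed width with $M$ distinct clauses. By adding dummy variables, assume that it has $k\log_2N$ variables, where $N$ is a power of two. Then $M=(\log N)^{O(1)}$. Split the variables into one group of size $2\log_2N$ and $k-2$ groups of size $\log_2N$.

To an assignment of one group, associate the vector in $\{0,1\}^M$ that marks the clauses it does not satisfy. This gives a list $T_1$ of $N^2$ vectors and lists $T_2,\dots,T_{k-1}$ of $N$ vectors. With $\odot$ denoting the entrywise product, the least number of violated clauses is

$$V=\min_{t_i\in T_i}\mathbf1^\top(t_1\odot\dots\odot t_{k-1}).$$

Put $\tau=1/(10M)$. Proposition 4.5 gives a circuit within $\tau$ of $T_1$. Call its parameter $u_1$ and its output $y$. For $i\ge2$, let $t_{ia}$ be the vectors of $T_i$, and define

$$P_i(u)=\sum_{a=1}^Nh_a(u)\,t_{ia}.$$

For $u\in[0,1]$, this curve stays in the convex hull of $T_i$ and passes through all of $T_i$. We extend the circuit to order $k-1$, with output

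$$y\odot P_2(u_2)\odot\dots\odot P_{k-1}(u_{k-1}). \tag{5.1}$$

To multiply a vector $y_0$ entrywise by $P_i(u_i)$, use the Chebyshev recurrence

$$y_1=2u_iy_0-y_0,\qquad y_{j+1}=4u_iy_j-2y_j-y_{j-1},$$

and combine the $y_j$ using the Chebyshev coefficients of $P_i$. This takes at most $2NM$ gates. The coefficients have absolute value at most two. An error introduced at one step is amplified by at most $O(N)$, because the Chebyshev polynomial of the second kind of degree $j$ is bounded by $j+1$ on $[-1,1]$. The extended circuit therefore has height $(NMH)^{O(1)}$.

For fixed $u_2,\dots,u_{k-1}$, the sum of the entries of (5.1), divided by $M$, is a 1-Lipschitz function of $y$. It is also linear in each $P_i(u_i)$. Hence, for $\psi(y)=\mathbf1^\top y/M$, the extended circuit has value within $\tau$ of $V/M$.

Apply Lemma 4.1 and absorb the linear function $\psi$ into the objective. Then apply Lemma 5.1. One call to the assumed algorithm determines $V/M$ within $3\tau$, which decides whether $V=0$. The instance has

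$$n\le N^{1+\delta+o(1)},\qquad L\le N^{\delta+o(1)}.$$

It remains to bound the cost of the construction. For fixed $r$, each application of Lemma 4.1 or 4.4 uses a bounded number of matrix additions and products. The number of instances decreases by a factor $r^2-1$ at each level, while our dimension bound grows by a factor $64r$. With Strassen multiplication [22], the total is at most $N^{2.81(1+\delta)+o(1)}$ arithmetic operations. The Chebyshev coefficients cost $N^{2+o(1)}$ operations.

The only irrational inputs are fixed algebraic constants and cosines of rational multiples of $\pi$. There are $O(\log N)$ stages, each of which amplifies absolute errors by at most a fixed power of the final height and dimension. Working with $N^{\delta+o(1)}$ bits therefore suffices. For small $\delta$, the construction takes $O(N^{2.9})$ bit operations.

The total time is

$$O\big(N^{2.9}+N^{(1+\delta)(k-\delta_0)+c_0\delta+o(1)}\big)=O(N^{k-\delta_1}),$$

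where $\delta_1>0$ does not depend on the clause width. The formula has $N^k$ assignments, so this contradicts randomized SETH. ∎

## 6. Conclusion and discussion.

For fixed $k\ge3$, we have solved (1.1) and (1.2) to high accuracy with an exponent of $n$ arbitrarily close to $k$, and shown that no smaller exponent is possible under randomized SETH. The number of complex KKT points thus predicts the cost of global optimization, up to a factor $n^\delta$ and a polynomial in the precision.

The algorithm is of theoretical interest. Its power of $L$ is large, and we have not implemented it. A practical version of Proposition 3.2 would be valuable, as would a deterministic one.

The hard instances have precision $n^\delta$, with $\delta$ arbitrarily small. This excludes faster algorithms whose cost is polynomial in the precision. It does not determine the exponent when $L=O(\log n)$, and we leave that case open.

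## REFERENCES

[1] F. V. Atkinson, *Multiparameter Eigenvalue Problems*, Academic Press, 1972.

[2] A. I. Barvinok, *Feasibility testing for systems of real quadratic equations*, Discrete Comput. Geom., 10 (1993), pp. 1–13.

[3] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[4] D. Bienstock, *A note on polynomial solvability of the CDT problem*, SIAM J. Optim., 26 (2016), pp. 488–498.

[5] M. S. Charikar, *Similarity estimation techniques from rounding algorithms*, in Proc. STOC, 2002, pp. 380–388. (The random patterns in Section 2.2 adapt this hashing method.)

[6] A. Degtyarev, I. Itenberg, and V. Kharlamov, *On the number of components of a complete intersection of real quadrics*, arXiv:0806.4077, 2008.

[7] H. Dell and D. van Melkebeek, *Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses*, J. ACM, 61 (2014), article 23.

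[8] I. Diakonikolas, C. Tzamos, and D. M. Kane, *A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning*, arXiv:2212.03008, 2022.

[9] J. Forster, *A linear lower bound on the unbounded error probabilistic communication complexity*, J. Comput. System Sci., 65 (2002), pp. 612–625.

[10] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 4th ed., Johns Hopkins University Press, 2013.

[11] E. Graf and A. Townsend, *A contour method for multiparameter eigenvalue problems*, arXiv:2609.24943, 2026.

[12] G. M. Graf and A. Vaghi, *A remark on the estimate of a determinant by Minami*, Lett. Math. Phys., 79 (2007), pp. 17–22.

[13] D. Grigoriev and D. V. Pasechnik, *Polynomial-time computing over quadratic maps I: sampling in real algebraic sets*, Comput. Complexity, 14 (2005), pp. 20–52.

[14] L. Guth and N. H. Katz, *On the Erdős distinct distances problem in the plane*, Ann. of Math., 181 (2015), pp. 155–190.

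[15] R. Impagliazzo and R. Paturi, *On the complexity of k-SAT*, J. Comput. System Sci., 62 (2001), pp. 367–375.

[16] S. Iwata, Y. Nakatsukasa, and A. Takeda, *Computing the signed distance between overlapping ellipsoids*, Tech. Report METR 2014-20, University of Tokyo, 2014.

[17] A. A. Kurzhanskiy and P. Varaiya, *Ellipsoidal toolbox*, Tech. Report EECS-2006-46, UC Berkeley, 2006.

[18] J. Nie and K. Ranestad, *Algebraic degree of polynomial optimization*, SIAM J. Optim., 20 (2009), pp. 485–502.

[19] M. S. Paterson and L. J. Stockmeyer, *On the number of nonscalar multiplications necessary to evaluate polynomials*, SIAM J. Comput., 2 (1973), pp. 60–66.

[20] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed., Wiley, 1990.

[21] S. Sakaue, Y. Nakatsukasa, A. Takeda, and S. Iwata, *Solving generalized CDT problems via two-parameter eigenvalues*, SIAM J. Optim., 26 (2016), pp. 1669–1694.

[22] V. Strassen, *Gaussian elimination is not optimal*, Numer. Math., 13 (1969), pp. 354–356.

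[23] R. Williams, *A new algorithm for optimal 2-constraint satisfaction and its implications*, Theoret. Comput. Sci., 348 (2005), pp. 357–365.
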